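# A Short Proof of Fisher Consistency for Multicategory Outcome Weighted Margin-based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicategory outcome weighted margin-based learning (MOML) estimates an individualized treatment rule by solving a weighted classification problem. Its main guarantee, due to Zhang et al. (2020), is that convex and strictly decreasing losses are Fisher consistent under an assumption on negative rewards, whereas the hinge loss is not. In this paper, we prove the consistency statement with one chain of three inequalities. The idea is to compare two treatments at the largest score, which is automatically nonnegative. The argument covers signed rewards, any number of treatments, and nondifferentiable losses, and it needs no auxiliary lemma. We also settle the role of ties, which the original statement leaves unspecified. The best treatment always attains the largest score. With three or more treatments, it is guaranteed to be the only such treatment if and only if the loss is differentiable.

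**Keywords:** Angle-based Classifier; Convex Loss; Fisher Consistency; Individualized Treatment Rule; Negative Rewards

## 1. Introduction

Patients with the same disease often respond differently to the same therapy. An individualized treatment rule (ITR) uses a patient's covariates to choose a treatment, with the aim of maximizing the expected reward. Many methods estimate an ITR by minimizing a convex surrogate loss. A basic requirement on the surrogate is Fisher consistency: its population minimizer should recommend the best treatment.

For two treatments, this requirement is well understood. Zhao et al. (2012) introduced outcome weighted learning and proved consistency of the hinge loss for nonnegative rewards. Chen et al. (2017) modified the loss to allow negative rewards. Zhou and Kosorok (2017) showed that a convex loss is consistent exactly when it has a negative derivative at the origin, in parallel with the classification result of Bartlett et al. (2006). Wang (2026) gives a recent general account of the binary theory.

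For more treatments, Huang et al. (2019) studied a general surrogate framework, and Zhang et al. (2020) proposed MOML. The latter combines the angle-based classifier of Zhang and Liu (2014) with an inverted loss for negative rewards, and its objective has recently been used for fairness-aware learning (Chen et al., 2026). The main consistency result for MOML, Theorem 4 of Zhang et al. (2020), is the subject of this paper.

The closest earlier arguments come from multicategory classification, which corresponds to nonnegative rewards. One approach exchanges the scores of two wrongly ordered classes (Zhang, 2004). Another solves the Lagrange equations and determines the sign of the multiplier (Zou et al., 2008). Both use the fact that every class contributes a multiple of the same loss function. With negative rewards this is no longer so, and exchanging two wrongly ordered scores can increase the loss.

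We keep the first-order condition of Zou et al. (2008), in the form of the two-score perturbation used by Zhang and Liu (2014). We apply it only to the best treatment and a treatment with the largest score. That score is nonnegative, and on the nonnegative half-line the slopes of the two treatments' losses can be compared directly.

This paper makes two contributions. (1) We give a short, self-contained proof of both assertions of the MOML consistency theorem. (2) We show that for three or more treatments, differentiability is necessary and sufficient to exclude ties. In particular, if the original theorem is read as also excluding ties, then it needs this additional hypothesis.

Section 2 sets up the problem and states the results. Section 3 gives two examples, and Section 4 concludes. Complete proofs follow in the supplemental material at the end of the paper.

## 2. Methodology

We describe the conditional loss in Section 2.1, state the consistency theorem in Section 2.2, and discuss ties in Section 2.3.

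### 2.1 Individualized Treatment Rules and the MOML Loss

Let $\boldsymbol X$ be the covariate vector, $A\in\{1,\dots,k\}$ the treatment, and $R$ the reward, where $k\ge2$. Fix a covariate value $\boldsymbol x$. Assume that $\pi_j(\boldsymbol x)=\operatorname{pr}(A=j\mid \boldsymbol x)>0$ and that $R$ is conditionally integrable under each treatment. Put

$$
p_j=E\{\max(R,0)\mid \boldsymbol x,A=j\},\qquad q_j=E\{\max(-R,0)\mid \boldsymbol x,A=j\}.
$$

The expected reward of treatment $j$ is $r_j=p_j-q_j$. In the notation of Zhang et al. (2020), $p_j=R_j^+(\boldsymbol x)$ and $q_j=-R_j^-(\boldsymbol x)$.

MOML represents the treatments by unit vectors $\boldsymbol W_1,\dots,\boldsymbol W_k\in\mathbb R^{k-1}$ with pairwise inner products $-1/(k-1)$. A vector $\boldsymbol f=\boldsymbol f(\boldsymbol x)$ gives treatment $j$ the *score* $u_j=\langle \boldsymbol W_j,\boldsymbol f\rangle$, and the treatment with the largest score is recommended. The possible score vectors form the hyperplane

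$$
H=\{\boldsymbol u\in\mathbb R^k: u_1+\dots+u_k=0\}.
$$

Indeed, $\sum_j\boldsymbol W_j=\boldsymbol 0$, and any $\boldsymbol u\in H$ is produced by $\boldsymbol f=\frac{k-1}{k}\sum_j u_j\boldsymbol W_j$.

Given a loss $\ell:\mathbb R\to\mathbb R$, let $\ell_R(t)=\ell(t)$ if $R\ge0$ and $\ell_R(t)=\ell(-t)$ if $R<0$. The conditional MOML loss is

$$
S(\boldsymbol u)=E\left[\frac{|R|}{\pi_A(\boldsymbol x)}\,\ell_R(u_A)\,\Big|\,\boldsymbol X=\boldsymbol x\right]=\sum_{j=1}^k\phi_j(u_j),
\qquad \phi_j(t)=p_j\ell(t)+q_j\ell(-t). \tag{2.1}
$$

A *theoretical minimizer* is a minimizer of $S$ over $H$. We call the method *Fisher consistent* if the best treatment attains the largest score at every theoretical minimizer. We call it *strictly Fisher consistent* if, in addition, no other treatment attains that score.

### 2.2 Fisher Consistency for Multicategory Treatments

We label the best treatment as treatment 1. The assumption of Zhang et al. (2020) then takes the following form.

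**Assumption 1.** *For every $i\ne1$, we have $r_1>r_i$ and $q_1\le q_i$.*

Thus the treatment with the largest expected reward also has the smallest expected harm. The second condition is automatic for nonnegative rewards.

**Theorem 1.**

*(a) Suppose that Assumption 1 holds and that $\ell$ is convex and strictly decreasing. Then every theoretical minimizer $\boldsymbol u$ satisfies $u_1\ge u_i$ for all $i\neq 1$, and these inequalities are strict if $\ell$ is differentiable at $u_1$ and $-u_1$. Hence MOML is Fisher consistent, and it is strictly Fisher consistent for differentiable $\ell$.*

*(b) For every $k\ge3$, MOML with the hinge loss $\ell(t)=(1-t)_+$ is not Fisher consistent in either sense under Assumption 1. Even for positive rewards with a unique theoretical minimizer, no rule based on that minimizer always selects the best treatment.*

To see why part (a) holds, write

$$
\phi_j=r_j\,\ell+q_j\,s,\qquad s(t)=\ell(t)+\ell(-t). \tag{2.2}
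$$

The function $s$ is even and convex, so it is nondecreasing on $[0,\infty)$. This fact is familiar from binary calibration theory; see, for example, Bao et al. (2020). On that half-line, Assumption 1 therefore gives $\phi_1$ a smaller slope than any other $\phi_i$. The largest score always lies there. If an inferior treatment held that score, passing a little of it to treatment 1 would reduce the loss.

**Remark 1.** As in Zhang et al. (2020), Fisher consistency is a statement about theoretical minimizers. Under the conditions of part (a), they exist whenever $\ell$ is bounded below and all $p_j>0$. Indeed, $S$ is continuous, $\min_j u_j\to-\infty$ as $\|\boldsymbol u\|\to\infty$ in $H$, and $\ell(t)\to\infty$ as $t\to-\infty$. Uniqueness is not required.

### 2.3 Ties under Nondifferentiable Losses

Theorem 1 gives strict consistency for the exponential and logistic losses, and for the large-margin unified machine losses with finite parameters (Liu et al., 2011). When $k=2$, a tie forces $\boldsymbol u=\boldsymbol 0$, so differentiability at the origin suffices. For $k\geq 3$, the next theorem shows that a single kink anywhere can cause a tie.

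**Theorem 2.** *Let $k\ge3$, and let $\ell$ be convex, strictly decreasing, and not everywhere differentiable. There are bounded rewards satisfying Assumption 1 for which theoretical minimizers exist and all of them have $u_1=u_2$. Interchanging the reward distributions of treatments 1 and 2 changes the best treatment but not the set of minimizers.*

Consequently, the conclusion of Theorem 1(a) cannot be made strict for any such loss, and no tie-breaking rule repairs this. Theorem 2 is not used in the proof of Theorem 1.

## 3. Numerical Examples

The first example shows why the comparison is made at the largest score. The second gives an explicit tie.

**Example 1.** Let $k=3$, $\ell(t)=e^{-t}$, $(p_1,q_1)=(1,0)$, and $(p_2,q_2)=(p_3,q_3)=(2,2)$. Assumption 1 holds. The difference $h(t)=\phi_2(t)-\phi_1(t)=e^{-t}+2e^t$ is decreasing for $t<-(\log 2)/2$, so the slope comparison fails at sufficiently negative scores. The exchange argument fails as well. At $\boldsymbol u=(-2,1,1)$, exchanging the first two scores moves the best treatment to the top, yet it increases $S$ by $h(-2)-h(1)\approx1.86$.

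**Example 2.** Let $\ell(t)=e^{-t}+\max(-t,0)$. This loss is positive, convex and strictly decreasing, with one-sided slopes $-2$ and $-1$ at the origin. Take constant rewards $(5,4,\dots,4)$. On $H$ we have $S(\boldsymbol u)=\sum_j\{r_j\ell(u_j)+6u_j\}$. At the origin, each summand has left slope $6-2r_j<0$ and right slope $6-r_j>0$. The unique minimizer is therefore $\boldsymbol u=\boldsymbol 0$, and all treatments tie.

## 4. Discussion

We have derived Fisher consistency of MOML from two facts: the largest score is nonnegative, and the best treatment's loss has the smallest slope there. Compared with the Lagrangian argument of Zou et al. (2008), the proof does not invert a derivative, divide by a weight, or determine the sign of a multiplier. It needs no separate treatment of negative rewards or of a negative score for the best treatment. The proof of Zhang et al. (2020) is in an online supplement that was not available to us, so we make no line-by-line comparison with it.

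The argument uses Assumption 1 for only one pair of treatments, so it also gives information when the assumption fails. For a differentiable, convex and strictly decreasing loss, a theoretical minimizer never recommends a treatment $i$ for which some $j$ has $r_j>r_i$ and $q_j\le q_i$.

## Supplemental Material

We use only the elementary properties of a convex function $g:\mathbb R\to\mathbb R$. It has finite one-sided derivatives $g'_-\le g'_+$, and $g'_+(a)\le g'_-(b)$ for $a<b$. If $g$ is strictly decreasing, these derivatives are negative, since $g'_+(t)\le g(t+1)-g(t)<0$.

### S1. Proof of Theorem 1

**(a)** Suppose that the conclusion fails at a minimizer $\boldsymbol u$. Then some $i\ne1$ has the largest score $t=u_i$. As the scores sum to zero, either $u_1<t$ and $t>0$, or else $u_1=t\ge0$ and $\ell$ is differentiable at $\pm t$. We obtain the contradiction

$$
\phi'_{i,-}(t)\;\le\;\phi'_{1,+}(u_1)\;\le\;\phi'_{1,-}(t)\;<\;\phi'_{i,-}(t).
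$$

The first inequality holds because replacing $(u_1,u_i)$ by $(u_1+\varepsilon,u_i-\varepsilon)$, with $\varepsilon\downarrow0$, cannot decrease $S$. The second is convexity of $\phi_1$ when $u_1<t$, and is an equality otherwise. The third follows from (2.2) and Assumption 1:

$$
\phi'_{i,-}(t)-\phi'_{1,-}(t)=(r_i-r_1)\,\ell'_-(t)+(q_i-q_1)\,s'_-(t)>0 .
$$

Here $\ell'_-(t)<0$. Also $s'_-(t)\ge0$, because $s$ is nondecreasing on $[0,\infty)$ and either $t>0$ or $s$ is differentiable at $t$.

**(b)** Take constant rewards $(2,1,0,\dots,0)$, which satisfy Assumption 1. The vector $\boldsymbol u=(1,2,-3,0,\dots,0)$ has $S(\boldsymbol u)=0$. It is therefore a minimizer, and it recommends treatment 2.

For the last assertion, take constant rewards $(3,2,\dots,2,1)$. On $H$,

$$
S(\boldsymbol u)-k=\sum_{j=1}^k\{r_j(1-u_j)_+-(1-u_j)\}.
$$

Every summand is nonnegative. For $j<k$ it vanishes exactly when $u_j=1$, and for $j=k$ exactly when $u_k\le1$. The unique minimizer is thus $(1,\dots,1,1-k)$, as in the classification setting of Liu (2007). Interchanging the first two rewards leaves this minimizer unchanged but changes the best treatment. ∎

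### S2. Proof of Theorem 2

For $p>0$ and $v\in\mathbb R$, define

$$
\psi_p(v)=p\ell(v)+\ell(-v),\qquad
\alpha(v)=\frac{\ell'_+(-v)}{\ell'_-(v)},\qquad
\beta(v)=\frac{\ell'_-(-v)}{\ell'_+(v)},
$$

so that $0<\alpha(v)\le\beta(v)$. The left and right derivatives of $\psi_p$ at $v$ are $p\ell'_-(v)-\ell'_+(-v)$ and $p\ell'_+(v)-\ell'_-(-v)$. Hence $v$ minimizes $\psi_p$ if $\alpha(v)\le p\le\beta(v)$, and it is the only minimizer if both inequalities are strict.

Choose $t\ge0$ such that $\ell$ has a kink at $t$ or at $-t$. Then $\alpha(t)<\beta(t)$. Also $\ell'_-(-t)<\ell'_+(t)<0$, so $\beta(t)>1$. Put $w=-2t/(k-2)\le0$. Since $\ell'_-(w)\le\ell'_+(-w)<0$, we have $\alpha(w)\le1$. Now choose

$$
\max\{1,\alpha(t)\}<p_2<p_1<\beta(t),\qquad p_3=\dots=p_k=\alpha(w).
$$

Under treatment $j$, let $R$ equal $2p_j$ or $-2$, each with probability $1/2$. Then $q_j=1$ and $\phi_j=\psi_{p_j}$ for all $j$, and Assumption 1 holds.

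The vector $(t,t,w,\dots,w)$ lies in $H$ and minimizes every term of (2.1) separately. The theoretical minimizers are therefore exactly the vectors in $H$ that minimize every term. Both $\phi_1$ and $\phi_2$ have the unique minimizer $t$. Thus all theoretical minimizers have $u_1=u_2=t$, and interchanging $p_1$ and $p_2$ does not change the set of minimizers. ∎
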